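# Minimax Rates for Importance Weight Estimation under Continuous Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting a regression model to target shift requires the ratio of the testing and training densities of the response. Without testing labels, this ratio must be recovered from an ill-posed integral equation whose operator is unknown. Kim, Zhang, Zhao and Tian (2024) bounded the error of a Tikhonov estimator when the source density is smooth and the ratio has regularity $\beta\ge2$ relative to the operator. We determine the minimax rate in their model, without logarithmic factors, for every $\beta\ge1$, smoothness $k\ge1$, feature dimension and pair of sample sizes. The rate consists of four terms and is polynomially faster than their bound. It is attained by a new multiscale least-squares estimator.

## 1 Introduction

Let $x\in[0,1]^p$ be a feature vector and $y\in[0,1]$ a continuous response. We observe $n$ labeled pairs from a source density $p_s(x,y)$ and, independently, $m$ feature vectors from a testing density $p_t(x)$. Under target shift, the two domains share the conditional law of $x$ given $y$. A testing risk then equals a source risk weighted by $\omega(y)=p_t(y)/p_s(y)$. This paper asks how accurately $\omega$ can be estimated.

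**Related Work.** Zhang et al. (2013) and Nguyen et al. (2016) estimated continuous weights by matching distributions, and Azizzadenesheli (2020) treated general label spaces through an inverse operator. The closest work is ReTaSA (Kim et al., 2024), which builds on the instrumental regression theory of Darolles et al. (2011). Its Theorem 1 assumes a $k$-smooth source density and regularity $\beta\ge2$. For $n=m$, no tuning makes its squared-error bound smaller than order $n^{-k/(2k+p)}$, and it has no accompanying lower bound.

Later guarantees rest on other hypotheses. Liu and Guo (2026) obtain the RKHS-norm rate $n^{-\iota/(2\iota+2)}$ for $n=m$, under a source condition of order $\iota$ for a kernel cross-covariance operator. Liu, Wang and Han (2026) assume that their sieve matrices have singular values bounded away from zero. Neither hypothesis follows from those of ReTaSA. In instrumental regression, Hall and Horowitz (2005) and Chen and Reiss (2011) find optimal rates under prescribed spectral decay or link conditions. We impose neither.

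Several of our tools are borrowed. Splitting the sample to use many weak instruments comes from Angrist and Krueger (1995); see also Chao and Swanson (2005) and Bibaut et al. (2024). Truncated multilinear estimators are due to Kerkyacharian and Picard (1996) and Robins et al. (2008). Our random-sign lower bounds follow Birgé and Massart (1995) and Robins et al. (2009). Cai and Zhang (2018) showed for matrices that right singular vectors can be estimable when left ones are not, an effect that also appears here.

**Our Contributions.** Put $N=\min(n,m)$ and

$$
r_{n,m}=\max\Big\{N^{-\frac{\beta(2k+1)}{(\beta+1)(2k+1)+1}},\ \ (nN)^{-\frac{2\beta k}{2\beta k+4k+p}},\ \ n^{-\frac{2k}{2k+1}},\ \ n^{-\frac{8k}{4k+p+1}}\Big\}.\tag{1}
$$

1. We construct an estimator with mean squared error $O(r_{n,m})$ in the model of Kim et al. The guarantee is nonasymptotic and extends their range $\beta\ge2$ to $\beta\ge1$ (Theorem 1).
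2. We prove a matching lower bound, which remains valid under their identifiability condition (Theorem 2).
3. We thereby locate where the dimension starts to matter. For $\beta=2$, integer $k$ and $n=m$, the optimal rate is $n^{-(2k+1)/(3k+2)}$ for all $p\le4k+1$, and $n^{-8k/(8k+p)}$ for larger $p$.

## 2 The Target Shift Integral Equation and Regularity

Write $f=p_s(x,y)$, $g=p_s(x)$, $\pi=p_s(y)$ and $q=p_t(x)$. Target shift gives

$$q(x)=\int f(x,y)\,\omega(y)\,dy.\tag{2}$$

The estimand is $\rho_0=\omega-1$.

**Operator Notations.** Let $T:L^2(\pi)\to L^2(g)$ be $T\varphi=\mathbb E_s\{\varphi(y)\mid x\}$. Its adjoint is $T^*\psi=\mathbb E_s\{\psi(x)\mid y\}$, and $|T|=(T^*T)^{1/2}$. These operators are contractions that fix constants and preserve means. Equation (2) reads $T\rho_0=q/g-1$.

We write $\|\cdot\|$ for the norm of $L^2(\pi)$, $\|\cdot\|_a$ for Lebesgue $L^a$ norms, and $|\cdot|$ for the Euclidean norm of a vector. The Hölder norm $\|u\|_{(k)}$ is the maximum of the sup norms of the derivatives of order less than $k$ and the $(k-\lceil k\rceil+1)$-Hölder constants of those of order $\lceil k\rceil-1$. Functions of symmetric matrices, including indicators, are defined spectrally.

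**Identifiability.** Kim et al. identify $\rho_0$ by requiring $T$ to be injective. Their regularity space $\Phi_\beta$ is then the image of the mean-zero functions under $|T|^\beta$. We use this range condition directly. It identifies $\rho_0$ as the minimum-norm solution even when $T$ has a null space.

**Ill-posedness & Regularization.** The unknown operator enters twice: it defines the equation, and it defines the space in which the solution is regular. Our estimator treats these roles separately. It builds a penalty from a direct estimate of $T^*T$, and it regularizes the equation separately at each resolution in $x$.

## 3 Estimation of the Importance Weight Function

The construction uses the class parameters $k,\beta,\epsilon,\Lambda,B$ of Section 4, and constants $1\le C_1\le C_2$ fixed in the proof. Set $\alpha=r_{n,m}^{1/\beta}$ and $\nu=C_2\alpha$. Let $L$ and $j_0$ be the largest integers with

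$$2^L\le\alpha^{-1/(2k)},\qquad 2^{j_0}\le\alpha^{-\beta/(4k)}.$$

Let $P_\ell$ be the Lebesgue-orthogonal projection onto piecewise polynomials of degree less than $k$ on the $K_\ell=2^{p\ell}$ dyadic cubes of $[0,1]^p$. Let $\mathcal V_j$ be the corresponding space on $2^j$ intervals of $[0,1]$.

Split the source sample into 15 folds of size $\lfloor n/15\rfloor$. For a linear combination $D$ of the projections, a function $V(y)$ and a fold $\mathcal F$, put

$$\widehat D[V](x)=\frac1{|\mathcal F|}\sum_{i\in\mathcal F}V(y_i)D(x,x_i),$$

where $D(x,x')$ is the kernel of $D$. Superscripts in parentheses indicate distinct folds.

**Step 1: pilots.** On one fold, compute $\widehat P_\ell[1]$ with $2^\ell\asymp n^{1/(2k+p)}$. Let $\hat g$ be its $L^4$-nearest point in the compact convex set $\{u\ge\epsilon:\|u\|_{(k)}\le\Lambda\}$. Define $\hat\pi$ in the same way in dimension one.

Choose a basis $b=(b_1,\dots,b_J)^\top$ of $\mathcal V_{2j_0}$, orthonormal in $L^2(\hat\pi)$, whose initial segments span the smaller spaces $\mathcal V_j$. Define $A:\mathbb R^J\to L^2(dx)$ and the symmetric matrix $M$ by

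$$Aw=\int f(\cdot,y)\,b(y)^\top w\,dy,\qquad u^\top Mw=\int\frac{(Au)(Aw)}{g}\,dx .$$

**Step 2: the penalty.** For a level $\ell$, put $\ell'=\min(\ell,\lfloor p^{-1}\log_2n\rfloor)$ and $\ell''=\lfloor(\ell+\ell')/2\rfloor$. Decompose $P_\ell$ into

$$D_0=P_{\ell'},\qquad D_1=P_{\ell''}-P_{\ell'},\qquad D_2=P_\ell-P_{\ell''}.$$

Give the types $0,1,2$ the weights $0,2,3$. Let $\mathcal T_d\subset\{0,1,2\}^d$ consist of the tuples of total weight at most 7. With $(\gamma_2,\dots,\gamma_5)=(4,-6,4,-1)$ and $\operatorname{sym}X=(X+X^\top)/2$, define

$$
\widehat M_\ell=\operatorname{sym}\sum_{d=2}^5\gamma_d\sum_{t\in\mathcal T_d}\int\hat g^{\,1-d}\,\widehat D^{(1)}_{t_1}[b]\,\widehat D^{(2)}_{t_2}[b]^\top\prod_{i=3}^d\widehat D^{(i)}_{t_i}[1]\,dx.\tag{3}
$$

Compute $\widehat M_L$ on five new folds. If $\beta\le2$, set $\widetilde M=\widehat M_L$.

If $\beta>2$, let $\Pi_i$ be the coordinate projection corresponding to $\mathcal V_{j_0+i}$, with $\Pi_{-1}=0$, and let $\ell(i)=j_0-\lfloor i/2\rfloor$. On five further folds compute

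$$\overline M=\sum_{i=0}^{j_0}\big(\Pi_i\widehat M_{\ell(i)}\Pi_i-\Pi_{i-1}\widehat M_{\ell(i)}\Pi_{i-1}\big).$$

Then put $\widehat X=\overline M-\widehat M_L$ and $\widetilde M=\widehat M_L+\widehat X\,1\{|\widehat X|\le2\nu/3\}$.

In both cases the penalty matrix is $Q=1\{|\widetilde M|\le3\nu\}$.

**Step 3: the linear system.** Let $\ell_0$ be the largest $\ell\le L$ with $K_\ell\le n\alpha$. Put $R_{\ell_0}=P_{\ell_0}$ and $\tau_{\ell_0}=C_1\alpha$. For $\ell_0<\ell\le L$, put

$$R_\ell=P_\ell-P_{\ell-1},\qquad \tau_\ell=\frac{C_1\alpha}{(L-\ell+1)^2}.$$

On the last four folds form $\widehat A^{(i)}_\ell w=\widehat R_\ell^{(i)}[b]^\top w$. Let $\hat q_\ell$ be the average of $R_\ell(\cdot,x_i)$ over the testing sample. Set

$$\widehat S_\ell=\operatorname{sym}\big(\widehat A_\ell^{(1)*}\widehat A_\ell^{(2)}\big),\qquad G_\ell=(\widehat S_\ell+\tau_\ell)^{-1/2}\,1\{\widehat S_\ell>3\tau_\ell\}.$$

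The base estimator is $\hat\omega=b^\top\hat\theta$, where $\hat\theta$ is the least-norm minimizer of

$$
F(w)=\nu|Qw|^2+\sum_{\ell=\ell_0}^L\big|G_\ell\widehat A_\ell^{(3)*}\big(\hat q_\ell-\widehat A_\ell^{(4)}w\big)\big|^2.\tag{4}
$$

**Step 4: aggregation.** The base estimator attains the rate (1) with probability at least $0.9$. The final estimator $\hat\rho$ combines independent copies by the majority rule of Section A.5, which gives the rate in expectation.

## 4 Theoretical Analysis

Fix an integer $p\ge1$, real numbers $k,\beta\ge1$, and constants $0<\epsilon<1<\Lambda$ and $B>0$.

**Assumption 1.** On $[0,1]^{p+1}$, the source density satisfies $f\ge\epsilon$ and $\|f\|_{(k)}\le\Lambda$.

**Remark 1.** This is a quantitative form of Assumption 3 of Kim et al., with the cube as support. It implies their Hilbert–Schmidt assumption.

**Assumption 2.** We have $\rho_0=|T|^\beta v$ for some mean-zero $v$ with $\|v\|\le B$.

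**Remark 2.** This is a ball in their space $\Phi_\beta$. The singular values and singular functions of $T$ are restricted only through Assumption 1.

Let $\mathcal P$ be the set of target shift models satisfying both assumptions. All constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(p,k,\beta,\epsilon,\Lambda,B)$. The next two theorems are proved in Sections A and B of the supplementary materials.

**Theorem 1.** *There is a constant $C$ such that, for all $n,m\ge1$,*

$$\sup_{\mathcal P}\ \mathbb E\|\hat\rho-\rho_0\|^2\le C\,r_{n,m}.$$

**Theorem 2.** *There is $c_0>0$ with the following property. For all $n,m\ge1$ and every estimator $\tilde\rho$, some model in $\mathcal P$ with $f\in C^\infty$ and $T$ injective satisfies*

$$\mathbb P\big(\|\tilde\rho-\rho_0\|^2\ge c_0\,r_{n,m}\big)\ge1/8.$$

*In particular, the minimax mean squared error over $\mathcal P$ is of order $r_{n,m}$.*

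**Remark 3.** The first term of (1) is the cost of inverting $T$. The second is the cost of finding where in feature space the information about $y$ lies. The last two are costs of learning the singular functions of $T$. They persist however large $m$ and $\beta$ are.

**Remark 4.** Consider Theorem 1 of Kim et al., with regularization parameter $a$, bandwidth $h$, and the most favorable kernel bias $h^k$. Their bound is at least of order $a^2+a^{-2}\{n^{-1}+h^{2k}+(mh^p)^{-1}\}$, and they require $nh^{p+1}\to\infty$. It is therefore at least of order

$$s_{n,m}=n^{-1/2}+n^{-k/(p+1)}+m^{-k/(2k+p)}.$$

Here $s_{n,m}\ge N^{-e}$ with $e=\min\{1/2,k/(p+1)\}$. For $\beta\ge2$ we have $r_{n,m}\le N^{-e'}$ with $e'=\min\{3/5,8k/(8k+p)\}$. Considering $p\le4k$ and $p>4k$ separately gives $e'\ge6e/5$. Thus $r_{n,m}\le s_{n,m}^{6/5}$ throughout the range of their theorem.

**Remark 5.** The gain is often larger. The table lists the exponent of $1/n$ in the squared error for $n=m$ and $k=2$. Each of the four terms of (1) determines at least one entry.

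| | $p=1$ | $p=5$ | $p=10$ | $p=50$ |
|---|---|---|---|---|
| Kim et al., any $\beta\ge2$, at best | 2/5 | 2/9 | 1/7 | 1/27 |
| Minimax, $\beta=1$ | 5/11 | 5/11 | 4/11 | 4/31 |
| Minimax, $\beta=2$ | 5/8 | 5/8 | 8/13 | 8/33 |
| Minimax, $\beta=6$ | 4/5 | 4/5 | 4/5 | 16/59 |

## 5 Discussions

Theorems 1 and 2 give the order of the minimax risk in the ReTaSA model, jointly in both sample sizes. They concern a new estimator and do not determine the exact risk of the original ReTaSA estimator. Our procedure uses the class parameters and many sample splits, and we have not evaluated it numerically. Adaptation to unknown $k$ and $\beta$ is not addressed, nor are the ranges $\beta<1$ and $k<1$.

# Supplementary Materials

## A Proof of Theorem 1

Until the aggregation step we assume $n\ge15$.

### A.1 Preliminaries

We have $J\asymp4^{j_0}\asymp\alpha^{-\beta/(2k)}$ and $2^{-2kL}\asymp\alpha$. The four terms of (1) give, in order,

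$$
\alpha^{-\frac1{2k+1}}\le N\alpha^{\beta+1},\quad K_L\le\alpha^{-\frac p{2k}}\le nN\alpha^{\beta+2},\quad J\lesssim n\alpha^\beta,\quad 2^{(p+1)j_0}\le n^2\alpha^\beta.\tag{5}
$$

Since $k,\beta\ge1$, we also have

$$n\alpha^2\ge1,\qquad J^2\alpha^\beta\lesssim1,\qquad n^{-8k/(2k+p)}\le\alpha^{\beta\vee2}.\tag{6}$$

For the last inequality, use the fourth term of (1) and $n^{-2}\le\alpha^{1+p/(2k)}$. By (5), every level used in (3) satisfies $K_\ell\le n^2$.

The kernel of $P_\ell$ is $O(K_\ell)$ and vanishes unless its two arguments lie in the same cube. Together with Taylor's theorem, this gives

$$\|P_\ell u\|_\infty\lesssim\|u\|_\infty,\qquad\|u-P_\ell u\|_\infty\lesssim2^{-k\ell}\|u\|_{(k)}.\tag{7}$$

For $K_\ell\lesssim n$, the fourth central moment of $\widehat P_\ell[1](x)$ is $O((K_\ell/n)^2)$. Passing to a nearest point at most doubles the error. Hence, with probability at least $0.99$,

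$$\|\hat g-g\|_4^4\lesssim n^{-4k/(2k+p)},\qquad\|\hat\pi-\pi\|_4\lesssim n^{-k/(2k+1)}\le\alpha^{\beta/2}.\tag{8}$$

Through Section A.4 we condition on pilots satisfying (8). Thus $b$, $A$ and $M$ are fixed.

Assumption 1 gives $\|b^\top w\|_2\asymp|w|$, $\|Aw\|_{(k)}\lesssim|w|$ and $w^\top Mw\asymp\|Aw\|_2^2$. Approximating $f(x,\cdot)/\hat\pi$ from $\mathcal V_j$ shows that

$$\|Aw\|_\infty\lesssim2^{-kj}|w|\quad\text{whenever } b^\top w\perp\mathcal V_j\text{ in }L^2(\hat\pi).\tag{9}$$

Put $A_\ell=R_\ell A$, $S_\ell=A_\ell^*A_\ell$ and $\mathcal N(S,\tau)=\operatorname{tr}S(S+\tau)^{-1}$. A map from $\mathbb R^J$ to $L^\infty$ of norm $c$ has Hilbert–Schmidt norm at most $c$ as a map into $L^2(dx)$. Consequently $\operatorname{tr}M\lesssim1$, and $\operatorname{tr}S_\ell\lesssim2^{-2k\ell}$ for $\ell>\ell_0$.

For $S\in\{M,S_{\ell_0}\}$, splitting the trace at $\mathcal V_j$ and using (9) gives $\mathcal N(S,\tau)\lesssim2^j+2^{-2kj}/\tau$. This bound is trivial if $j>2j_0$. Optimizing over $j$,

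$$\mathcal N(S,\tau)\lesssim\alpha^{-1/(2k+1)}\le N\alpha^{\beta+1}\qquad(\tau\ge\alpha).\tag{10}$$

Finally, suppose that $S\succeq0$ and that a random matrix $Y$ satisfies, for all unit vectors $u,w$,

$$\operatorname{Var}(u^\top Yw)\lesssim\frac{u^\top Su+w^\top Sw}n+\frac K{n^2}.\tag{11}$$

Summing over pairs of eigenvectors of $S$ then gives

$$
\mathbb E\big\|(S+\tau)^{-1/2}(Y-\mathbb EY)(S+\tau)^{-1/2}\big\|_{\rm HS}^2\lesssim\frac{J\,\mathcal N(S,\tau)}{n\tau}+\frac{J^2K}{n^2\tau^2}.\tag{12}
$$

### A.2 Reduction to finite dimension

**Lemma 1.** *We have $\|\omega\|_{(k)}\lesssim1$. There are $\theta,v'\in\mathbb R^J$ with $|v'|\lesssim1$ such that*

$$\|b^\top\theta-\omega\|_\infty\lesssim\alpha^{\beta/2},\qquad\|q-A\theta\|_\infty\lesssim\alpha^\beta,\qquad|\theta-M^{\beta/2}v'|\lesssim\alpha^{\beta/2}.$$

*Proof.* Since $\omega=|T|^\beta(1+v)$ and $\beta\ge1$, the polar decomposition gives $\omega=T^*\psi$ with $\|\psi\|_{L^2(g)}\le1+B$. Thus $\omega=\pi^{-1}\int f(x,\cdot)\psi(x)\,dx$ has bounded Hölder norm.

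Let $b^\top\theta$ be the Lebesgue projection of $\omega$ onto $\mathcal V_{2j_0}$. The first bound follows from (7). For the second, write $q-A\theta=\int f\,(\omega-b^\top\theta)\,dy$ and subtract from $f(x,\cdot)$ its projection. Both factors are then $O(J^{-k})$.

For the third bound, let $\mu=(\pi/\hat\pi)^{1/2}$. The map $Uw=\mu^{-1}b^\top w$ is an isometry into $L^2(\pi)$. The operator $T'=T\mu UU^*$ satisfies $T'^*T'=UMU^*$.

The kernel of $T$ is $\kappa_x=f(x,\cdot)/\{g(x)\pi\}$, and that of $T'$ is $UU^*(\mu\kappa_x)$. By (8), the functions $\kappa_x$, $\mu\kappa_x$ and $\mu^{-1}\kappa_x$ are within $O(\alpha^{\beta/2})$ of one another. The last is within $O(J^{-k})$ of the range of $U$. Hence $\|T-T'\|_{\rm HS}\lesssim\alpha^{\beta/2}$.

We now use a standard inequality (cf. Araki and Yamagami, 1981). If $X,X'$ are self-adjoint Hilbert–Schmidt operators and $\chi$ is Lipschitz, then

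$$\|\chi(X)-\chi(X')\|_{\rm HS}\le\operatorname{Lip}(\chi)\,\|X-X'\|_{\rm HS}.$$

Indeed, between eigenvectors $e,e'$ with eigenvalues $\lambda,\lambda'$, the matrix entry on the left is $\{\chi(\lambda)-\chi(\lambda')\}\langle e,e'\rangle$. Apply this to the self-adjoint dilations of $T$ and $T'$, with $\chi(\lambda)=|\lambda|^\beta$ on a bounded interval. It gives

$$\big\||T|^\beta-UM^{\beta/2}U^*\big\|_{\rm HS}\lesssim\alpha^{\beta/2}.$$

Also $\|U\theta-\omega\|\lesssim\alpha^{\beta/2}$, by (8) and the first bound. Take $v'=U^*(1+v)$. ∎

### A.3 The penalty

Let $M^\circ$ be defined like $M$, with $1/g$ replaced by

$$\sum_{d=2}^5\gamma_d\,g^{d-2}\hat g^{1-d}=\frac{1-(1-g/\hat g)^4}{g}.$$

By (6) and (8), $\|M^\circ-M\|_{\rm op}^2\lesssim\alpha^{\beta\vee2}$.

**Lemma 2.** *If $K_\ell\le n^2$, then $\widehat M_\ell$ satisfies (11) with $S=M$ and $K=K_\ell$. Moreover, for unit vectors $u,w$,*

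$$|u^\top(\mathbb E\widehat M_\ell-M^\circ)w|\lesssim2^{-k\ell}\min\{2^{-k\ell},\|Au\|_\infty\}.$$

*Proof.* We may omit the symmetrization, because $\mathcal T_d$ is permutation invariant and the right side of (11) is symmetric. Fix $d$, and put $W=\hat g^{1-d}$, $u_1=Au$, $u_2=Aw$, and $u_i=g$ for $i\ge3$. All these functions have bounded Hölder norm.

*Bias.* First compare $\int W\prod u_i$ with $\int W\prod P_\ell u_i$ by expanding in the remainders $e_i=u_i-P_\ell u_i$. A term with two or more remainders is $O(2^{-2k\ell})$. So is a term with exactly one, because

$$\int e_i\,W\prod_{j\ne i}u_j=\int e_i\,(I-P_\ell)\Big(W\prod_{j\ne i}u_j\Big).$$

Every term containing a remainder is also $O(2^{-k\ell}\|u_1\|_\infty)$. This is immediate if it contains some $e_i$ with $i\ge2$, and otherwise follows from the same identity.

Next expand $P_\ell=D_0+D_1+D_2$ and consider the tuples omitted from (3). If $\ell'=\ell$, they contribute zero. Otherwise $2^{\ell'}\asymp n^{1/p}\ge2^{\ell/2}$, so

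$$\|D_1u_i\|_\infty\lesssim2^{-2k\ell/4},\qquad\|D_2u_i\|_\infty\lesssim2^{-3k\ell/4}.$$

An omitted tuple has weight at least 8, so it contributes $O(2^{-2k\ell})$. Its coordinates other than the first have total weight at least 5, so its contribution is also $O(2^{-k\ell}\|u_1\|_\infty)$.

*Variance.* Fix $t\in\mathcal T_d$. Expand each $D_{t_i}$ into projections $P_{\ell_i}$, and write each empirical factor as its mean plus a centered part $\xi_i$. The means are uniformly bounded. It suffices to bound the second moment of $\int\Psi\prod_{i\in\mathcal I}\xi_i$, where $\mathcal I\ne\emptyset$ and $\Psi$ is $W$ times the remaining means. Each of the weights $V_i\in\{b^\top u,b^\top w,1\}$ satisfies $\int fV_i^2\,dy\lesssim1$.

If $|\mathcal I|=1$, the second moment is $O(\|\Psi\|_2^2/n)$. Since $\Psi$ contains a projection of $Au$ or of $Aw$, this is bounded by the first term of (11).

If $|\mathcal I|\ge2$, independence of the folds shows that the second moment equals

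$$\iint\Psi(x)\Psi(x')\prod_{i\in\mathcal I}\operatorname{Cov}\{\xi_i(x),\xi_i(x')\}\,dx\,dx'.$$

By the Schur product theorem, this can only increase when each covariance is replaced by $|\mathcal F|^{-1}$ times the uncentered second-moment kernel of one observation. That replacement is $O(K_{\ell_i}/n)$ and vanishes unless $x,x'$ share a cube of level $\ell_i$. Integrating the indicator of a factor $i^*$ of highest type gives the bound

$$\frac Cn\prod_{i\in\mathcal I\setminus\{i^*\}}\frac{K_{\ell_i}}n.$$

By the weight restriction, the nonzero types in this nonempty product form one of the multisets $\emptyset,\{1\},\{2\},\{1,1\}$. Since $K_{\ell'}\le n$, $K_{\ell'}\le K_{\ell''}\le K_\ell$ and $K_{\ell''}^2\le nK_\ell$, the product is at most $K_\ell/n$. ∎

**Lemma 3.** *For every sufficiently large constant $C_2$, there is an event $\mathcal E$ of probability at least $0.99$ on which $-\nu\preceq\widetilde M\preceq2M+\nu$, and such that for every fixed $w$,*

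$$\mathbb E\big[1_{\mathcal E}|(\widetilde M-M)w|^2\big]\lesssim\alpha^\beta\,w^\top Mw+\alpha^{\beta\vee2}|w|^2.\tag{13}$$

*Proof.* By Lemma 2, $\|\mathbb E\widehat M_L-M\|_{\rm op}\lesssim\alpha$.

*Case $\beta\le2$.* By (5), (6) and (10), the right side of (12) with $(S,\tau,K)=(M,\nu,K_L)$ is $O(1/C_2)$. For large $C_2$, Markov's inequality gives

$$\|(M+\nu)^{-1/2}(\widehat M_L-M)(M+\nu)^{-1/2}\|_{\rm op}\le1$$

with probability at least $0.99$. This is the required matrix inequality. Summing (11) over an orthonormal basis of vectors $u$ gives

$$\mathbb E|(\widehat M_L-M)w|^2\lesssim\frac Jn\,w^\top Mw+\Big(\frac1n+\frac{JK_L}{n^2}+\alpha^2\Big)|w|^2,$$

and (13) follows from (5) and (6).

*Case $\beta>2$.* Now $\mathbb E\|\widehat M_L-\mathbb E\widehat M_L\|^2_{\rm HS}\lesssim J/n+J^2K_L/n^2\lesssim\alpha^2$. So for large $C_2$, the event $\mathcal E=\{\|\widehat M_L-M\|_{\rm op}\le\nu/3\}$ has probability at least $0.99$. On it, $\|\widetilde M-M\|_{\rm op}\le\nu$.

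For a random matrix $Y$, write $[Y]=\sup_{|w|=1}(\mathbb E|Yw|^2)^{1/2}$. We first show that $[\overline M-M]\lesssim\alpha^{\beta/2}$.

Telescope $M^\circ$ as in the definition of $\overline M$. The bias of the $i$th summand has operator norm at most

$$2\big\|(\Pi_i-\Pi_{i-1})(\mathbb E\widehat M_{\ell(i)}-M^\circ)\big\|_{\rm op}\lesssim2^{-k\ell(i)}2^{-k(j_0+i)}\lesssim\alpha^{\beta/2}2^{-ki/2}.$$

Here we used Lemma 2, together with (9) when $i\ge1$. The centered part of that summand has $[\cdot]$-norm at most a constant times

$$\big\{2^{j_0+i}\big(n^{-1}+K_{\ell(i)}n^{-2}\big)\big\}^{1/2}.$$

If $p\le2$, then $K_{\ell(i)}\lesssim J\lesssim n$, and these norms sum to $O((J/n)^{1/2})$. If $p\ge3$, then $2^{j_0+i}K_{\ell(i)}\asymp2^{(p+1)j_0}2^{-i(p/2-1)}$, and they sum to $O((J/n)^{1/2}+2^{(p+1)j_0/2}/n)$. Both sums are $O(\alpha^{\beta/2})$ by (5), which proves the claim.

Now condition on $\widehat M_L$ in $\mathcal E$; it is independent of $\overline M$. Put $X=M-\widehat M_L$ and $\Pi=1\{|\widehat X|>2\nu/3\}$. Then $\widetilde M=\overline M-\Pi\widehat X$, and

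$$|\Pi\widehat Xw|\le|(\overline M-M)w|+|\Pi Xw|\le|(\overline M-M)w|+\frac3{2\nu}|\Pi\widehat XXw|.$$

As $X$ is fixed and $\|X\|_{\rm op}\le\nu/3$, we get $[\Pi\widehat X]\le[\overline M-M]+\frac12[\Pi\widehat X]$. These quantities are finite, so $[\widetilde M-M]\le3[\overline M-M]\lesssim\alpha^{\beta/2}$. ∎

**Lemma 4.** *We have $\mathbb E[1_{\mathcal E}|Q\theta|^2]\lesssim\alpha^\beta$. On $\mathcal E$, every $e\in\mathbb R^J$ satisfies*

$$\nu|e|^2\le2\nu|Qe|^2+e^\top Me.\tag{14}$$

*Proof.* Inequality (14) follows from $4\nu(I-Q)\preceq\widetilde M+\nu\preceq2M+2\nu$.

For the first claim we use a spectral gap argument in the manner of Davis and Kahan (1970). Let $\theta_1=1\{M>6\nu\}M^{\beta/2}v'$. By Lemma 1, $|\theta-\theta_1|\lesssim\alpha^{\beta/2}$.

Put $w_j=(6\nu)^jM^{-j-1}\theta_1$ for $j\ge0$, with the inverse taken on the range of $1\{M>6\nu\}$. Since $\beta\ge1$, uniformly in $j$,

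$$w_j^\top Mw_j\lesssim1,\qquad|w_j|^2\lesssim\alpha^{\min(0,\beta-2)}.$$

Thus (13) gives $\mathbb E[1_{\mathcal E}|(\widetilde M-M)w_j|^2]\lesssim\alpha^\beta$. Moreover,

$$QMw_j=Q(M-\widetilde M)w_j+(6\nu)^{-1}\widetilde MQ\,Mw_{j+1},\qquad\|\widetilde MQ\|_{\rm op}\le3\nu.$$

Iterating from $Mw_0=\theta_1$ yields $|Q\theta_1|\le\sum_{j\ge0}2^{-j}|(\widetilde M-M)w_j|$. Minkowski's inequality completes the proof. ∎

### A.4 The estimating equations

Put $\widehat S'_\ell=\widehat A_\ell^{(3)*}\widehat A_\ell^{(4)}$.

**Lemma 5.** *For a sufficiently large constant $C_1$, there is an event $\mathcal E'$ of probability at least $0.99$ on which, for all $e$,*

$$\|Ae\|_2^2\le9\sum_\ell|G_\ell\widehat S_\ell'e|^2+CC_1\alpha|e|^2.\tag{15}$$

*Furthermore, $\mathbb E[1_{\mathcal E'}\{F(\theta)-\nu|Q\theta|^2\}]\lesssim\alpha^{\beta+1}$. The constants do not depend on $C_2$.*

*Proof.* *Summing over levels.* Write $\mathcal N_\ell=\mathcal N(S_\ell,\tau_\ell)$. We claim that, with implicit constants independent of $C_1$,

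$$
\sum_\ell\frac{\mathcal N_\ell}{\tau_\ell}\Big(\alpha+\frac{K_\ell}n\Big)\lesssim\frac{N\alpha^{\beta+1}}{C_1},\qquad\sum_\ell\frac{K_\ell}{n^2\tau_\ell^2}\lesssim\frac{\alpha^\beta}{C_1}.\tag{16}
$$

The second sum is $O(K_L/(nC_1\alpha)^2)$, so (5) applies. In the first sum, the term $\ell_0$ is covered by (10) and $K_{\ell_0}\le n\alpha$. If $p\le2k$, then $K_L\le\alpha^{-1}\le n\alpha$ and there are no other terms.

Suppose $p>2k$ and $\ell=L-i>\ell_0$. Then $\alpha<K_\ell/n$ and $\mathcal N_\ell\le\operatorname{tr}S_\ell/\tau_\ell\lesssim2^{2ki}(i+1)^2$. These terms sum to at most a constant times

$$\frac{K_L}{C_1n\alpha}\sum_{i\ge0}2^{-(p-2k)i}(i+1)^4\lesssim\frac{N\alpha^{\beta+1}}{C_1}.$$

*The event.* The random function $\widehat A_\ell^{(i)}w$ has mean $A_\ell w$ and covariance operator at most $C|w|^2R_\ell/n$. Also $\operatorname{rank}R_\ell\lesssim K_\ell$. Hence $\widehat S_\ell$ and $\widehat S_\ell'$ have mean $S_\ell$ and satisfy (11) with $(S,K)=(S_\ell,K_\ell)$.

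By (6) and (16), the bounds (12) sum over $\ell$ to $O(1/C_1)$. For large $C_1$, with probability at least $0.99$,

$$\big\|(S_\ell+\tau_\ell)^{-1/2}(Y-S_\ell)(S_\ell+\tau_\ell)^{-1/2}\big\|_{\rm op}\le0.1\tag{17}$$

for all $\ell$ and both $Y\in\{\widehat S_\ell,\widehat S'_\ell\}$. Call this event $\mathcal E'$.

*Proof of (15).* Drop the index $\ell$ and put $H=\widehat S+\tau$. By (17),

$$0.9(S+\tau)\preceq H\preceq1.1(S+\tau),\qquad|G(\widehat S'-\widehat S)e|\le\tfrac14|H^{1/2}e|.$$

The definition of $G$ gives $|G\widehat Se|\ge\frac34(|H^{1/2}e|-2\sqrt\tau|e|)$. Thus $|H^{1/2}e|\le2|G\widehat S'e|+3\sqrt\tau|e|$, and

$$e^\top Se\le9|G\widehat S'e|^2+20\tau|e|^2.$$

Sum over $\ell$, using $\sum_\ell\tau_\ell\le3C_1\alpha$ and $\|(I-P_L)Ae\|_2^2\lesssim\alpha|e|^2$.

*The value at $\theta$.* Condition on folds (1) and (2), and suppose that (17) holds for every $\widehat S_\ell$. By the min–max principle, $\operatorname{rank}G_\ell$ is at most the number of eigenvalues of $S_\ell$ above $\tau_\ell$, which is at most $2\mathcal N_\ell$. Therefore

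$$\|G_\ell A_\ell^*\|_{\rm op}\lesssim1,\qquad\|G_\ell A_\ell^*\|_{\rm HS}^2\lesssim\mathcal N_\ell,\qquad\|G_\ell\|_{\rm HS}^2\lesssim\mathcal N_\ell/\tau_\ell.$$

The residual $\hat q_\ell-\widehat A^{(4)}_\ell\theta$ is independent of fold (3) and has mean $z_\ell=R_\ell(q-A\theta)$. Its covariance operator is $O(1/N)$, since $q$ and $b^\top\theta$ are bounded. The conditional expectation of the $\ell$th summand of $F(\theta)$ is thus at most a constant times

$$\frac{\mathcal N_\ell}N\Big(1+\frac{K_\ell}{n\tau_\ell}\Big)+\|z_\ell\|_2^2\Big(1+\frac{\mathcal N_\ell}{n\tau_\ell}\Big).$$

By (16), the first terms sum to $O(\alpha^{\beta+1})$, and $\mathcal N_\ell/(n\tau_\ell)\lesssim1$. By Lemma 1, $\sum_\ell\|z_\ell\|_2^2\lesssim\alpha^{2\beta}\le\alpha^{\beta+1}$. ∎

### A.5 Conclusion and aggregation

Fix $C_1$ as in Lemma 5. Then take $C_2$ large enough for Lemma 3, and large enough that the last term of (15) can be absorbed into the left side of (14). On $\mathcal E\cap\mathcal E'$, the vector $e=\hat\theta-\theta$ satisfies

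$$\alpha|e|^2\lesssim\nu|Qe|^2+\sum_\ell|G_\ell\widehat S'_\ell e|^2=F(\theta)-F(\hat\theta)\le F(\theta).$$

The equality holds because $\hat\theta$ minimizes the quadratic $F$. Lemmas 4 and 5 give $\mathbb E[1_{\mathcal E\cap\mathcal E'}F(\theta)]\lesssim\alpha^{\beta+1}$. Combining Markov's inequality, Lemma 1 and the pilot event (8), we obtain a constant $C_0$ such that, throughout $\mathcal P$,

$$\mathbb P\big(\|\hat\omega-\omega\|_2^2<C_0r_{n,m}\big)\ge0.9.\tag{18}$$

To pass to expectation, we use a variant of the majority device of Nemirovski and Yudin (1983). Note that $r_{n,m}\ge1/N$. If $N$ is below a suitable constant, $\hat\rho=0$ therefore suffices.

Otherwise let $j_*=\lceil2\log N\rceil$. Form disjoint batches with $\lfloor n/(2j^2)\rfloor$ source and $\lfloor m/(2j^2)\rfloor$ testing observations, for $1\le j\le j_*$. The rate (1) for batch $j$ is at most $16j^4r_{n,m}$. Let $\mathcal B_j$ be the open $L^2(dy)$ ball of radius $4j^2(C_0r_{n,m})^{1/2}$ around its base estimator. By (18), these balls contain $\omega$ independently, each with probability at least $0.9$.

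Let $\iota(u)$ be the largest $j\le j_*$ such that $u$ lies in at most half of $\mathcal B_1,\dots,\mathcal B_j$, and let $\iota(u)=0$ if there is none. Chernoff's bound gives $\mathbb P\{\iota(\omega)=j\}\le0.6^j$.

Define $1+\hat\rho$ to be the first minimizer of $\iota$ in a fixed countable dense subset of an $L^2(dy)$ ball containing all weights of $\mathcal P$. As the $\mathcal B_j$ are open, $\iota(1+\hat\rho)\le\iota(\omega)$.

If $\iota(\omega)=j<j_*$, then $\omega$ and $1+\hat\rho$ each lie in a majority of the first $j+1$ balls, so they share one. Hence

$$\mathbb E\|\hat\rho-\rho_0\|^2\lesssim r_{n,m}\sum_{j\ge0}(j+1)^4\,0.6^j+0.6^{j_*}\lesssim r_{n,m}.\qquad∎$$

## B Proof of Theorem 2

### B.1 Two testing tools

We use Assouad's argument in the following form. For each sign vector $\sigma$, let $\mathbb P_\sigma$ be a finite mixture of sample laws from $\mathcal P$, all having $\pi=1$ and

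$$\rho_0=\rho_*+\sum_j\sigma_j\zeta_j,$$

where the $\zeta_j$ are orthogonal and have equal norms. Call $\Delta=\sum_j\|\zeta_j\|^2$ the separation. Suppose that flipping one sign changes $\mathbb P_\sigma$ by at most $1/2$ in total variation.

For uniform $\sigma$, the sign of $\langle\tilde\rho-\rho_*,\zeta_j\rangle$ then differs from $\sigma_j$ with probability at least $1/4$. So at least one eighth of the signs are wrong with probability at least $1/7$. Consequently, some model in the family satisfies

$$\mathbb P(\|\tilde\rho-\rho_0\|^2\ge\Delta/8)\ge1/7.\tag{19}$$

For mixtures we take independent Poisson sample sizes with means $2n$ and $2m$. They are at least $n$ and $m$ with probability at least $1/4$, independently of the model. The original total variation is therefore at most four times the Poissonized one. Recall also that total variation is at most the Hellinger distance, whose square is subadditive over independent components.

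**Lemma 6.** *Let $\mu$ be a measure of finite mass $|\mu|$. Let $u,u'$ have $\mu$-integral zero and equal $L^2(\mu)$ norms, and suppose that $|u|,|u'|\le\delta\le1/2$ with $\delta^2|\mu|\le1$. Let $\mathbb Q_u$ be the law of a Poisson process of intensity $(1+zu)\mu$, averaged over a uniform sign $z$. Then*

$$\operatorname{Hel}^2(\mathbb Q_u,\mathbb Q_{u'})\lesssim\|u\|_\mu^2\,\|u-u'\|_\mu^2.$$

*Proof.* Relative to the process of intensity $\mu$, with points $\xi_1,\dots,\xi_Z$, the likelihood is $\mathcal L_u=\frac12\sum_z\prod_i\{1+zu(\xi_i)\}$. The arithmetic–geometric mean inequality gives $\mathcal L_u\ge\kappa^{-Z}$, where $\kappa=(1-\delta^2)^{-1/2}\le1+\delta^2$. The Poisson generating functional gives

$$\mathbb E[\kappa^Z\mathcal L_u\mathcal L_{u'}]=e^{(\kappa-1)|\mu|}\cosh(\kappa\langle u,u'\rangle_\mu).$$

Thus

$$\operatorname{Hel}^2\le\mathbb E[\kappa^Z(\mathcal L_u-\mathcal L_{u'})^2]\le2e\big\{\cosh(\kappa\|u\|_\mu^2)-\cosh(\kappa\langle u,u'\rangle_\mu)\big\}.$$

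Apply the mean value theorem, using $\|u\|_\mu^2\le1$ and $\|u\|_\mu^2-\langle u,u'\rangle_\mu=\|u-u'\|_\mu^2/2$. ∎

### B.2 Four families of models

All our models have the form

$$f=g(x)+\sum_ja_j(x)\varphi_j(y),\qquad\rho_0=\sum_j\theta_j\varphi_j.\tag{20}$$

Here the $\varphi_j$ are orthonormal, $\int\varphi_j=\int a_j=0$, and $\int g=1$. It follows that $\pi=1$ and $q=g+\sum_j\theta_ja_j$. The span of the $\varphi_j$ is invariant under $T^*T$, which acts on it by the matrix $M_{ij}=\int a_ia_j/g$. Hence $\rho_0=|T|^\beta v$ with $\|v\|=|M^{-\beta/2}\theta|$.

Each family below has $\|f-1\|_{(k)}\lesssim c$ and $\|v\|\lesssim c$, where $c$ is a small constant. As in Lemma 1, $\|\rho_0\|_\infty\lesssim\|v\|$, so $\omega>0$. For small $c$ the models therefore belong to $\mathcal P$, with strict inequalities in Assumption 1.

Fix $\phi\in C_c^\infty(0,1)$ with $\phi(1-t)=-\phi(t)$ and $\int\phi^2=1$. For dyadic $h\le1/2$, let $\phi_j(t)=\phi(t/h-j+1)$ for $1\le j\le1/h$. For a dyadic cube $I$ of side $h$, let $\phi_I(x)$ be the corresponding product of $p$ such functions. A signed sum of disjoint bumps at scale $h$, multiplied by $h^k$, has bounded Hölder norm.

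**First term.** Take $h^{(2k+1)(\beta+1)+1}\asymp1/N$ and a Hadamard matrix $W$ of order $1/h$. Set

$$\lambda=ch^{k+1/2},\qquad a_j=\lambda\sum_iW_{ij}\phi_i(x_1),\qquad\varphi_j=h^{-1/2}\phi_j,\qquad\theta_j=c\lambda^\beta h^{1/2}\sigma_j.$$

Choose

$$g=1\ \text{ if }m\le n,\qquad g=1-\sum_j\theta_ja_j\ \text{ if }m>n.\tag{21}$$

The function $\sum_ja_j\varphi_j$ is $ch^k$ times a signed sum of disjoint bumps, so its Hölder norm is $O(c)$. Integrating it against $\rho_0$ shows the same for $\sum_j\theta_ja_j$. Since $\int a_ia_j=\lambda^2\delta_{ij}$ and $g\le2$, we have $M\succeq\lambda^2/2$ and $\|v\|\lesssim c$.

By (21), only one of the two sample laws depends on $\sigma$, and that sample has size $N$. Flipping $\sigma_j$ changes its density by $2\theta_ja_j$. The Kullback–Leibler divergence is therefore $O(N\lambda^{2\beta+2}h)=O(c^2)$. By Pinsker's inequality, (19) applies. The separation is $\Delta\asymp h^{(2k+1)\beta}$, which is of the order of the first term of (1).

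**Second term.** Take $h^{2\beta k+4k+p}\asymp1/(nN)$, so that the second term is of order $h^{2\beta k}$. If $nh^{2k+p}>1$, then $Nh^{2k(\beta+1)}\lesssim1$. In that case $h^{2\beta k}\lesssim N^{-\beta/(\beta+1)}$, which is at most the first term. We may thus assume $nh^{2k+p}\le1$.

Use a single summand in (20), with

$$\lambda=ch^k,\qquad a=\lambda\sum_Iz_I\phi_I,\qquad\varphi=\phi,\qquad\theta=\sigma c\lambda^\beta,$$

and choose $g$ by (21). Again $M\ge\lambda^2/2$. Let $\mathbb P_\sigma$ average over independent uniform signs $z_I$. After Poissonization, the observations with features in different cubes are independent.

If $m\le n$, apply Lemma 6 on the disjoint union of $I\times[0,1]$ and $I$. Take $\mu$ to be $2n$ and $2m$ times Lebesgue measure on the two pieces, and let $u_\sigma$ equal $\lambda\phi_I(x)\phi(y)$ and $\theta\lambda\phi_I(x)$ on them.

If $m>n$, then $q=1$ and the testing sample carries no information. Apply the lemma on $I\times[0,1]$ with $u_\sigma=\lambda\phi_I(x)\{\phi(y)-\theta\}$.

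In both cases $\|u_+\|_\mu=\|u_-\|_\mu$ and $\delta^2|\mu|\lesssim c^2nh^{2k+p}\le c^2$. Summing over the cubes, the squared Hellinger distance is at most a constant times

$$h^{-p}\,(n\lambda^2h^p)\,(N\lambda^{2\beta+2}h^p)\lesssim c^2.$$

Thus (19) applies with $\Delta\asymp h^{2\beta k}$.

**Third term.** The functions

$$\varphi_0(y)=\sqrt2\,\phi(2y),\qquad\psi_\sigma=\sqrt2\sum_{j>1/(2h)}\sigma_j\phi_j$$

are orthonormal, with supports in the two halves of $[0,1]$. Take $h^{2k+1}\asymp1/n$ and a single summand with

$$g=1,\qquad a=c\varphi_0(x_1),\qquad\varphi=\frac{\varphi_0+h^k\psi_\sigma}{(1+h^{2k})^{1/2}},\qquad\theta=c^{\beta+1}.$$

Then $\|v\|=c$, and $q$ does not depend on $\sigma$. Flipping one sign gives divergence $O(c^2nh^{2k+1})=O(c^2)$. The separation is $\Delta\asymp h^{2k}\asymp n^{-2k/(2k+1)}$.

**Fourth term.** Take $h^{4k+p+1}\asymp n^{-2}$ and $\vartheta=c^{\beta+1}$. Let $Z=ch^k\sum_Iz_I\phi_I$, where the sum runs over the cubes in $\{x_1\ge1/2\}$. Use two summands, with

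$$g=1-\vartheta Z,\qquad(a_1,a_2)=(c\varphi_0(x_1)+Z,\ Z),\qquad(\varphi_1,\varphi_2)=(\varphi_0,\psi_\sigma).$$

Since $\varphi_0(x_1)$ and $Z$ have disjoint supports,

$$M=\begin{pmatrix}c^2+t&t\\t&t\end{pmatrix},\qquad t=\int\frac{Z^2}{1-\vartheta Z}\asymp c^2h^{2k}.$$

By the antisymmetry of $\phi$, the number $t$ does not depend on the signs $z_I$.

Let $\lambda^2\in[c^2+t,c^2+2t]$ be the top eigenvalue of $M$, and normalize its positive eigenvector as $(1-\gamma,\gamma)$. The second row of the eigenvalue equation gives $\gamma=t/\lambda^2\asymp h^{2k}$. Take $\theta=\vartheta(1-\gamma,\gamma)$. Then $\|v\|\le\vartheta/\lambda^\beta\le c$, and

$$q=1+c\vartheta(1-\gamma)\varphi_0(x_1)$$

depends on neither $z$ nor $\sigma$.

Average over $z$, and apply Lemma 6 on each $I\times[0,1]$ with

$$u_\sigma=ch^k\phi_I(x)\{\varphi_0(y)+\psi_\sigma(y)-\vartheta\}.$$

The norm of $u_\sigma$ does not depend on $\sigma$. Also $\delta^2|\mu|\lesssim c^2nh^{2k+p}\asymp c^2h^{(p-1)/2}\le c^2$. Outside these cells, $f$ depends on neither $z$ nor $\sigma$. Flipping one sign of $\sigma$ therefore gives squared Hellinger distance at most a constant times

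$$h^{-p}\,(c^2nh^{2k+p})\,(c^2nh^{2k+p+1})\lesssim c^4.$$

Thus (19) applies with $\Delta=\vartheta^2\gamma^2\asymp h^{4k}\asymp n^{-8k/(4k+p+1)}$.

Choosing the family with the largest separation proves (19) with $\Delta\gtrsim r_{n,m}$.

### B.3 Making the operator injective

Fix $n,m$ and one of the finitely many models above. Let $e_j(y)=\cos(j\pi y)$ for $j\ge1$, where $\pi$ here denotes the number. Choose smooth orthonormal functions $u_j(x)$ that are orthogonal to $1$, $g$ and all the $a_i$. Choose $c_j>0$ decreasing so fast that $\sum_jc_ju_je_j$ converges in every $C^l$ norm. Put

$$f_\varepsilon=f+\varepsilon\sum_{j\ge1}c_ju_j(x)e_j(y),\qquad\rho_\varepsilon=|T_\varepsilon|^\beta v,$$

where $T_\varepsilon$ is the operator of $f_\varepsilon$.

The marginals are unchanged, and $\|\rho_\varepsilon\|_\infty\lesssim\|v\|\lesssim c$. So the new model lies in $\mathcal P$ for small $\varepsilon>0$. If $T_\varepsilon\varphi=0$, integrating $gT_\varepsilon\varphi$ against $u_j$ shows that $\varphi\perp e_j$ for every $j\ge1$. Then $\varphi$ is constant, and hence zero. Thus $T_\varepsilon$ is injective.

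As $\varepsilon\to0$, the Hilbert–Schmidt inequality in the proof of Lemma 1 gives $\|\rho_\varepsilon-\rho_0\|\to0$. The sample laws consequently converge in total variation. For sufficiently small $\varepsilon$, (19) therefore holds for the perturbed family, with $\Delta/32$ in place of $\Delta/8$ and $1/8$ in place of $1/7$. ∎
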